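# On the Interaction of the Initial Function and the Controlled Coefficient in Neutral Type Problems of Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a quasi-linear neutral problem on a fixed interval, in which the initial function and the control in the neutral coefficient take values in convex sets with interior points. A maximum principle with an additional margin term is obtained. If the coefficient is invertible and depends on its control with full rank, then, where the adjoint function does not vanish, this control takes only finitely many values, all corners of the control set. Under further assumptions we obtain non-existence theorems, a criterion of local optimality for a free right end, and the exact range of Hölder norms in which small perturbations of the two controls make the trajectory follow an arbitrary curve.

---

Fix an interval $J=[t_0,t_1]$, an open set $O\subset R^n$, a compact subset $U$ of a Euclidean space, and bounded convex sets $M\subset O$, $V\subset R^p$ with non-empty interiors. The delays $\tau,\eta$ are increasing bijections of the line with inverses $\gamma,\sigma$. The first is absolutely continuous, with $\tau(t)\le t$ and $\dot\tau>0$ a.e. The second is of class $C^1$, with $\eta(t)<t$ and $\dot\eta>0$. Let $J_1$ be a compact interval containing $\tau(t_0),\eta(t_0),t_1$. We write $\Delta$ for the $C^1$ functions $J_1\to M$, and $\Omega_1,\Omega_2$ for the measurable functions from $J$ to $U$ and $V$.

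The $n\times n$ matrix $A(t,v)$ and its derivative $A_v$ are continuous on $J\times\overline V$. The derivative in a direction $h\in R^p$ is written $A_v[h]$. The function $f(t,x_1,x_2,u)$ is measurable in $t$, continuous in the other variables, and $C^1$ in $(x_1,x_2)\in O^2$. For $x_1,x_2$ in any compact subset of $O$, it is bounded and $|f_{x_1}|+|f_{x_2}|\le L(t)$ with $L$ integrable. Finally, $Q=(q^0,\dots,q^l)^T$ is of class $C^1$ on $O^2$.

An element $\mu=(x_0,\varphi,u,v)\in O\times\Delta\times\Omega_1\times\Omega_2$ determines the problem

$$\dot x(t)=A(t,v(t))\dot x(\eta(t))+f(t,x(t),x(\tau(t)),u(t)),\qquad x(t)=\varphi(t)\ \ (t<t_0),\quad x(t_0)=x_0. \tag{1}$$

**DEFINITION 1.** We call $\mu$ *admissible* if (1) has a solution that is absolutely continuous on $J$ and $q^i(\mu):=q^i(x_0,x(t_1))=0$ for $i=1,\dots,l$. We call it *degenerate* if the gradients of $q^0,\dots,q^l$ at $(x_0,x(t_1))$ are linearly dependent.

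For instance, if the constraints only fix $x_0$, and $q^0=q^0(x_1)$ has no critical points, then no element is degenerate.

**DEFINITION 2.** The *$\delta$-neighbourhood* of $\tilde\mu$ consists of the elements for which each of the numbers

$$|x_0-\tilde x_0|,\quad \sup|\varphi-\tilde\varphi|,\quad \sup|\dot\varphi-\dot{\tilde\varphi}|,\quad \sup|v-\tilde v|,\quad \operatorname{mes}\{u\ne\tilde u\}$$

is less than $\delta$. An admissible $\tilde\mu$ is *$\delta$-optimal* if it minimizes $q^0$ over the admissible elements of this neighbourhood. It is *locally optimal* if this holds for some $\delta>0$.

This is Gorgodze's problem [1] with the two moments frozen. An element that is locally optimal in the sense of [1] is locally optimal in our sense.

The note [1] passes from a piecewise continuous optimal control $\tilde v$ to a measurable one. We ask: *which measurable functions can actually occur as $\tilde v$?* Equation (1) contains the product of $A(t,v)$ and $\dot\varphi$, and both factors are controlled. The answer comes from letting them oscillate in phase.

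For an element $\tilde\mu$ with solution $\tilde x$, put $\tilde A(t)=A(t,\tilde v(t))$, and let $\tilde f_{x_i}[t]$ be the derivatives of $f$ along $\tilde\mu$. The adjoint system for the rows $\chi,\psi$ on $J$ is

$$\dot\chi=-\psi\tilde f_{x_1}[t]-g,\qquad \psi=\chi+k, \tag{2}$$

where

$$g(t)=\psi(\gamma(t))\tilde f_{x_2}[\gamma(t)]\dot\gamma(t),\qquad k(t)=\psi(\sigma(t))\tilde A(\sigma(t))\dot\sigma(t),$$

and $\psi=0$ for $t>t_1$. The second equation expresses $\psi(t)$ through $\chi(t)$ and finitely many later values of $\chi$. Thus (2) is a backward Volterra equation, and $\chi(t_1)$ determines its solution uniquely.

Put $s^*=\min\{t_0,\eta(t_1)\}$ and $I=(\eta(t_0),s^*)$. The *orbit* of $s\in I$ consists of the points $s_j=\sigma^j(s)<t_1$, $j=1,\dots,m(s)$. The numbers $m(s)$ are bounded, and the orbits partition $J$ up to a finite set. We write $\dot s_j=ds_j/ds$. For $\xi\in R^n$, $\mathbf v\in V^{m(s)}$ and $\mathbf u\in U^{m(s)}$, define

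$$y_0=\xi,\qquad y_j=A(s_j,v_j)y_{j-1}+f(s_j,\tilde x(s_j),\tilde x(\tau(s_j)),u_j),$$

$$P_0=\mathrm{Id},\qquad P_j(s,\mathbf v)=A(s_j,v_j)\cdots A(s_1,v_1),$$

$$H(s,\xi,\mathbf v,\mathbf u)=\sum_{j=1}^{m(s)}\dot s_j\chi(s_j)y_j,\qquad K(s,\mathbf v)=\sum_{j=1}^{m(s)}\dot s_j\chi(s_j)P_j(s,\mathbf v).$$

The function $H$ is affine in $\xi$ with linear part $K$. For controls $v,u$, let $\mathbf v(s),\mathbf u(s)$ be their values along the orbit of $s$. We abbreviate

$$H(s,\mu)=H(s,\dot\varphi(s),\mathbf v(s),\mathbf u(s)),\qquad \tilde P_j(s)=P_j(s,\tilde{\mathbf v}(s)).$$

The second equation of (2) gives $\dot s_j\psi(s_j)=\sum_{i\ge j}\dot s_i\chi(s_i)\tilde A(s_i)\cdots\tilde A(s_{j+1})$. Hence $K(s,\tilde{\mathbf v}(s))=k(s)$. If $\mathbf v$ differs from $\tilde{\mathbf v}(s)$ only in the $j$-th entry, then

$$K(s,\mathbf v)-k(s)=\dot s_j\psi(s_j)[A(s_j,v_j)-\tilde A(s_j)]\tilde P_{j-1}(s). \tag{3}$$

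The corresponding increment of $H(s,\tilde\mu)$ is given by the same formula with $\dot{\tilde x}(\eta(s_j))$ in place of $\tilde P_{j-1}(s)$. We also put

$$\Lambda(\varphi)=\int_{\tau(t_0)}^{t_0}g\varphi\,dt+\int_Ik\dot\varphi\,dt.$$

**THEOREM 1.** *Let $\tilde\mu$ be $\delta$-optimal. Then there are a non-zero row $\lambda=(\lambda_0,\dots,\lambda_l)$, $\lambda_0\le0$, and a solution of (2) such that*

$$\chi(t_0)=-\lambda\tilde Q_{x_0},\qquad \chi(t_1)=\lambda\tilde Q_{x_1},\qquad \Lambda(\varphi)\le\Lambda(\tilde\varphi)\quad\forall\varphi\in\Delta, \tag{4}$$

*and, for almost every $s\in I$,*

$$H(s,\dot{\tilde\varphi}(s),\mathbf v,\mathbf u)+\delta\,|K(s,\mathbf v)-k(s)|\le H(s,\tilde\mu) \tag{5}$$

*for all $\mathbf u$ and all $\mathbf v$ with $\max_j|v_j-\tilde v(s_j)|<\delta$. Here $\tilde Q_{x_i}$ is taken at $(\tilde x_0,\tilde x(t_1))$.*

Vary one entry of $\mathbf v$ in (5) and differentiate. For almost every $t=s_j$ and all $h\in V-\tilde v(t)$ this gives

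$$\psi(t)\tilde A_v(t)[h]\,\dot{\tilde x}(\eta(t))\le-\delta\,\big|\psi(t)\tilde A_v(t)[h]\,\tilde P_{j-1}(s)\big|. \tag{6}$$

The condition for $v$ in [1] is the integral form of (6) with zero on the right.

**DEFINITION 3.** The *rank* $r$ of the coefficient is the least rank of the linear maps $h\mapsto\ell A_v(t,v)[h]$, over all rows $\ell\ne0$ and all $(t,v)\in J\times\overline V$. A point of $V$ is a *corner* if the normal cone of $V$ there has interior points.

Thus $r=p$ means that $A_v[h]$ is invertible for $h\neq0$. For a scalar control this is the condition $\det A_v\ne0$. If the matrix itself is the control, then $r=n$.

**THEOREM 2.** *Let $\det A\ne0$ on $J\times\overline V$, let $\tilde\mu$ be locally optimal, and let $\psi$ be given by Theorem 1.*

*(a) For almost every $t$ with $\psi(t)\ne0$, the normal cone of $V$ at $\tilde v(t)$ has dimension at least $r$. In particular, $\tilde\mu$ is degenerate if $V$ is open and $r\ge1$, or if $V$ has a $C^1$ boundary and $r\ge2$.*

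*(b) If $r=p$, there is a finite set of corners of $V$ that contains $\tilde v(t)$ for almost every $t$ with $\psi(t)\ne0$.*

*(c) If $r\ge1$ and $A$ is a scalar function of $(t,v)$ times a matrix function of $t$, as is always the case for $n=1$, then $\operatorname{ess\,inf}_J|\psi|=0$.*

*(d) Give the uniform $C^1$ metric to the set of delays $\eta$ for which $t-\eta(t)$ and $\dot\eta(t)$ are bounded and bounded away from zero. It has a residual subset, independent of the other data, with this property: if $\eta$ belongs to it, $r=p$ and $A$ is Lipschitz, then $\tilde\mu$ is degenerate.*

Example 2 below shows that, on a subinterval, the set where $\tilde v$ takes a given value can be any measurable set, even for analytic data. The next theorem describes a class of nonlinear problems in which (5) is exactly what the presence of $v$ adds to local optimality.

**THEOREM 3.** *Let the constraints be $x_0=\tilde x_0$ and no others. Let $\det A\ne0$ on $J\times\overline V$, let $r=p$, and let the functions $L$ be bounded. Suppose that $\tilde\mu$ is admissible and that the solution of (2) with $\chi(t_1)=-\tilde q^0_{x_1}$ satisfies $\operatorname{ess\,inf}_J|\psi|>0$. Then the following are equivalent:*

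*(i) $\tilde\mu$ is locally optimal;*

*(ii) $\tilde\mu$ is locally optimal among the elements with $v=\tilde v$, and (5) holds for some $\delta>0$;*

*(iii) for some $c>0$, all admissible $\mu$ in some neighbourhood of $\tilde\mu$ satisfy*

$$q^0(\mu)-q^0(\tilde\mu)\ge c\int_J|v-\tilde v|\,dt.$$

The last theorem describes what happens in other norms. For $0\le\alpha\le1$, let $[\,\cdot\,]_\alpha$ be the Hölder seminorm and $\|\cdot\|_\alpha=\sup|\cdot|+[\,\cdot\,]_\alpha$. Fix an element $\tilde\mu$, not necessarily admissible, such that $\tilde\varphi$ takes values in $\operatorname{int}M$ and $\tilde v$ is Lipschitz with values in $\operatorname{int}V$.

**DEFINITION 4.** A pair $(\alpha,\beta)\in[0,1]^2$ is *flexible* if the following holds. For every continuous $y:J\to O$ with $y(t_0)=\tilde x_0$ and every $\varepsilon>0$, some element $(\tilde x_0,\varphi,\tilde u,v)$ has a solution $x$ on $J$, and

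$$\|\varphi-\tilde\varphi\|_\alpha<\varepsilon,\qquad \|v-\tilde v\|_\beta<\varepsilon,\qquad \sup_J|x-y|<\varepsilon,\qquad x(t_1)=y(t_1).$$

**THEOREM 4.** *Let $\det A\ne0$ on $J\times\overline V$ and $r\ge1$.*

*(a) The pair $(0,0)$ is flexible. Consequently, if $O$ is connected, the infimum of $q^0$ over the admissible elements equals its infimum over the set $\{q^1=\dots=q^l=0\}\subset O^2$.*

*(b) If $A$ and $\dot\eta$ are also Lipschitz, then $(\alpha,\beta)$ is flexible if and only if $\alpha+\beta\le1$, $\alpha<1$ and $\beta<1$.*

The norms of [1] correspond to $(1,0)$, one of the two non-flexible points of the segment $\alpha+\beta=1$.

We begin the proofs with an increment formula. Multiply $f$ by a smooth cut-off in $(x_1,x_2)$ that equals one near the curves under consideration. Then $f$ is globally defined and bounded, with a single function $L$. Iteration along the orbits turns (1) into

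$$x=x_0+\Phi(\varphi,v)+F(x,u,v)\quad\text{on }J. \tag{7}$$

Here $\Phi$ and $F$ vanish at $t_0$, and their derivatives at $s_j$ are, respectively,

$$P_j(s,\mathbf v(s))\dot\varphi(s),\qquad \sum_{i=1}^{j}A(s_j,v(s_j))\cdots A(s_{i+1},v(s_{i+1}))\,f(s_i,x(s_i),x(\tau(s_i)),u(s_i)).$$

A change of variables gives

$$|F(x,u,v)-F(x',u',v')|(t)\le C\int_{t_0}^tL(\theta)\sup_{\theta'\le\theta}|x-x'|(\theta')\,d\theta+Cd_0,$$

where $d_0=\int_J|v-v'|+\operatorname{mes}\{u\ne u'\}$. So (7) is uniquely solvable by successive approximations, and Gronwall's inequality yields

$$\sup|x-x'|\le C\big(|x_0-x_0'|+\sup|\varphi-\varphi'|+\sup|\Phi-\Phi'|+d_0\big). \tag{8}$$

This estimate holds for arbitrary continuous terms $\Phi,\Phi'$ vanishing at $t_0$, with $C$ independent of them. Put

$$d(\mu,\mu')=|x_0-x_0'|+\sup|\varphi-\varphi'|+\int_I|\dot\varphi-\dot\varphi'|+d_0.$$

For elements with uniformly bounded $\dot\varphi$, (8) gives $\sup|x-x'|\le Cd(\mu,\mu')$. In particular, the cut-off does not affect such elements when they are $d$-close to an admissible $\tilde\mu$.

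**LEMMA.** *Let $\mu,\mu'$ have uniformly bounded $\dot\varphi,\dot\varphi'$ and tend to an admissible $\tilde\mu$ in the distance $d$. Assume either that $\mu'=\tilde\mu$, or that $v'=\tilde v$ and $L$ is bounded. Then $z=x-x'$ and every solution of (2) satisfy*

$$\chi z\Big|_{t_0}^{t_1}=\int_{\tau(t_0)}^{t_0}g(\varphi-\varphi')\,dt+\int_I[H(s,\mu)-H(s,\mu')]\,ds+o(d(\mu,\mu')). \tag{9}$$

**PROOF.** For any integrable $w$, the second equation of (2) gives

$$\int_J\chi w=\int_J\psi\,[w-\tilde A\,w(\eta)]+\int_Ikw. \tag{10}$$

Apply this to $w=\dot z$ and use the first equation of (2). We get

$$\chi z\Big|_{t_0}^{t_1}=\Lambda(\varphi-\varphi')+\int_J\psi R,\qquad R=\dot z-\tilde A\dot z(\eta)-\tilde f_{x_1}z-\tilde f_{x_2}z(\tau).$$

Let $y=\dot\varphi$ on $I$, and let $y(s_j)$ be the vector $y_j$ in the definition of $H(s,\mu)$. Define $y'$ in the same way from $\mu'$, and put $R_0=y-y'-\tilde A\,(y-y')(\eta)$. By (10),

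$$\int_J\psi R_0+\int_Ik(\dot\varphi-\dot\varphi')=\int_J\chi(y-y')=\int_I[H(s,\mu)-H(s,\mu')]\,ds.$$

It remains to estimate $R-R_0$. Writing $f(x,u)$ for $f(t,x(t),x(\tau(t)),u(t))$, we have $R-R_0=R_1+R_2+R_3$, where

$$R_1=[A(t,v)-\tilde A](\dot x-y)(\eta),\qquad R_2=f(x,u)-f(x',u)-\tilde f_{x_1}z-\tilde f_{x_2}z(\tau),$$

$$R_3=f(x',u)-f(\tilde x,u)-f(x',u')+f(\tilde x,u').$$

First, $|R_1|\le L^*(t)|v-\tilde v|\sup|x-\tilde x|$, where $L^*$ is a finite sum of terms $CL(\eta^i(t))$. If $\mu'=\tilde\mu$, the last factor is $O(d)$ and $\int L^*|v-\tilde v|\to0$. In the other case the last factor tends to zero and the integral is $O(d)$.

Next, $\int|R_2|=o(\sup|z|)$. This follows from dominated convergence on $\{u=\tilde u\}$ and from $\int_{\{u\ne\tilde u\}}L\to0$.

Finally, $R_3=0$ if $\mu'=\tilde\mu$. In the other case $R_3$ tends to zero uniformly and vanishes outside $\{u\ne u'\}$. ∎

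**PROOF OF THEOREM 1.** A *variation* is a collection $\nu=(z_0,\varphi,\xi,u,v)$ with the following entries: $z_0\in R^n$; $\varphi\in\Delta$ with values in $\operatorname{int}M$; a measurable $\xi:I\to R^n$ with $\sup|\xi|<\delta$; $u\in\Omega_1$; and $v\in\Omega_2$ with $\sup|v-\tilde v|<\delta$. For any row $\lambda$, solve (2) with $\chi(t_1)=\lambda\tilde Q_{x_1}$. By linearity in $\lambda$, the formulas

$$\lambda W(\nu)=(\lambda\tilde Q_{x_0}+\chi(t_0))z_0+\Lambda(\varphi-\tilde\varphi)+\int_I(H_\nu-k\xi)\,ds,$$

$$H_\nu(s)=H(s,\dot{\tilde\varphi}(s)+\xi(s),\mathbf v(s),\mathbf u(s))-H(s,\tilde\mu)$$

define a vector $W(\nu)\in R^{l+1}$. We first realize convex combinations of these vectors by elements near $\tilde\mu$.

Fix variations $\nu_1,\dots,\nu_N$ and $0<\varepsilon<1/2$, and let $\kappa$ range over the simplex $\kappa_i\ge0$, $\sum\kappa_i=1$. Divide $I$ into equal cells. From the left end of each cell mark off consecutive intervals of relative lengths $\varepsilon\kappa_1,\varepsilon\kappa_1,\dots,\varepsilon\kappa_N,\varepsilon\kappa_N$. Their unions over the cells are disjoint sets $E_1^+,E_1^-,\dots,E_N^+,E_N^-$. For a given integrable $G$ and sufficiently short cells,

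$$\Big|\int_{E_i^\pm\cap(-\infty,t)}G-\varepsilon\kappa_i\int_{I\cap(-\infty,t)}G\Big|\le\varepsilon^2\quad\text{for all }t,\kappa,i. \tag{11}$$

This is clear for uniformly continuous $G$, and follows in general by approximation in $L_1$. Choose the cells so that (11) holds for the finitely many functions $\xi_i$, $k\xi_i$, $H_{\nu_i}$, with $\lambda$ running through a basis.

Let $\theta_\kappa=\pm\xi_i$ on $E_i^\pm$, and let $\theta_\kappa=0$ elsewhere on the line. By (11), its primitive is uniformly $O(\varepsilon^2)$. The family $\{\theta_\kappa\}$ is compact in $L_1$. Convolving the primitives with one sufficiently narrow non-negative mollifier therefore gives smooth functions $w_\kappa$ with

$$\sup|w_\kappa|=O(\varepsilon^2),\qquad \sup|\dot w_\kappa|\le\max_i\sup|\xi_i|<\delta,\qquad \int|\dot w_\kappa-\theta_\kappa|\le\varepsilon^2.$$

Define $\mu_{\varepsilon,\kappa}$ by

$$x_0=\tilde x_0+\varepsilon\sum\kappa_iz_{0i},\qquad \varphi=(1-\varepsilon)\tilde\varphi+\varepsilon\sum\kappa_i(\varphi_i+w_\kappa/\varepsilon),$$

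with the controls of $\nu_i$ on the orbits of the points of $E_i^+$, and with $\tilde u,\tilde v$ elsewhere.

The compact sets $\varphi_i(J_1)$ lie in $\operatorname{int}M$, so $\varphi\in\Delta$ for small $\varepsilon$. For small $\varepsilon$ the element also lies in the $\delta$-neighbourhood of $\tilde\mu$. It is $d$-continuous in $\kappa$, and $d(\mu_{\varepsilon,\kappa},\tilde\mu)=O(\varepsilon)$. Outside $\bigcup E_i^+$, the increment of $H$ equals $k(\dot\varphi-\dot{\tilde\varphi})$. Its integral over $I$ is therefore

$$\sum_i\Big(\varepsilon\kappa_i\int_Ik(\dot\varphi_i-\dot{\tilde\varphi})+\int_{E_i^+}H_{\nu_i}-\int_{E_i^-}k\xi_i\Big)+O(\varepsilon^2).$$

Now (9) and (11) give, uniformly in $\kappa$,

$$Q(\mu_{\varepsilon,\kappa})=Q(\tilde\mu)+\varepsilon\sum\kappa_iW(\nu_i)+o(\varepsilon).$$

Let $\mathcal C$ be the convex hull of all the vectors $W(\nu)$. Suppose that a point $(-c,0,\dots,0)$ with $c>0$ is interior to $\mathcal C$. A closed ball about it lies in a simplex with vertices in $\mathcal C$. On this ball $y=\sum\kappa_i(y)W(\nu_i)$, for finitely many variations and an affine map $\kappa(y)$ into the standard simplex. The continuous map

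$$y\mapsto\varepsilon^{-1}[Q(\mu_{\varepsilon,\kappa(y)})-Q(\tilde\mu)]$$

is uniformly close to the identity for small $\varepsilon$. By Brouwer's theorem it takes the value $(-c,0,\dots,0)$, which contradicts $\delta$-optimality.

Every $\varphi\in\Delta$ is a $C^1$ limit of functions with values in $\operatorname{int}M$, so $0\in\overline{\mathcal C}$. If $\mathcal C$ has interior points, separate them from the ray of points $(-c,0,\dots,0)$. Otherwise take a normal of suitable sign to a hyperplane containing $\mathcal C$. In both cases we obtain $\lambda\ne0$ with $\lambda_0\le0$ and $\lambda W(\nu)\le0$ for all $\nu$.

The three terms of $\lambda W(\nu)$ vary independently, and each can be made arbitrarily close to zero. This proves (4) and the inequality $\int_I(H_\nu-k\xi)\le0$.

Take constant $\xi,\mathbf v,\mathbf u$ from countable dense sets, with $|\xi|<\delta$, and a rational $\delta'<\delta$. Use these values on the orbits of the appropriate length for which $\max_j|v_j-\tilde v(s_j)|\le\delta'$ and the integrand is positive. Use $0,\tilde v,\tilde u$ elsewhere. The integral inequality shows that these orbits form a null set. By continuity, for almost every $s$,

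$$H(s,\dot{\tilde\varphi}(s),\mathbf v,\mathbf u)+[K(s,\mathbf v)-k(s)]\xi\le H(s,\tilde\mu)$$

for all permitted $\xi,\mathbf v,\mathbf u$. Taking the supremum over $\xi$ gives (5). ∎

**PROOF OF THEOREM 2.** (a) For $\psi(t)\ne0$, define $B_t:R^n\to R^p$ by

$$\langle B_t\xi,h\rangle=\psi(t)\tilde A_v(t)[h]\xi/|\psi(t)|.$$

Its rank is at least $r$. The inverses of the matrices $\tilde P_j$ are uniformly bounded. By (6), the normal cone at $\tilde v(t)$ therefore contains the image under $B_t$ of a ball of fixed radius centred at $\dot{\tilde x}(\eta(t))$. This proves the bound on the dimension.

In the two special cases the bound forces $\psi=0$ a.e. Then $\chi=0$, and (4) shows that $\tilde\mu$ is degenerate.

(b) If $r=p$, compactness shows that the $p$-th singular value of $B_t$ is bounded away from zero. Also, $B_t$ and $\dot{\tilde x}$ are essentially bounded. So each normal cone under consideration contains a ball of a fixed radius lying in a fixed bounded set.

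Normal cones at distinct points have disjoint interiors, because a vector in both is orthogonal to the difference of the points. A comparison of volumes leaves only finitely many points.

(c) Substitute $\varphi=b\pm\zeta$ in (4), where $b\in\operatorname{int}M$ and $\sup|\zeta|$ is small. By homogeneity, $|\int_Ik\dot\zeta|\le C\sup|\zeta|$ for all $\zeta\in C^1$. Hence

$$k\text{ coincides a.e. on }I\text{ with a function of bounded variation.} \tag{12}$$

This step uses only (4). Let $k^*$ be the left limit of that function at $s^*$.

Next substitute $\varphi=\tilde\varphi+\theta\,(b-\tilde\varphi)$. Here $b\in M$, and $\theta$ is smooth with $0\le\theta\le1=\theta(s^*)$ and with support shrinking to $s^*$. Integration by parts gives $k^*(b-\tilde\varphi(s^*))\le0$ in the limit. Thus $k^*\tilde\varphi(t)$ has a maximum at the interior point $s^*$ of $J_1$, and $k^*\dot{\tilde\varphi}(s^*)=0$.

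Under the hypotheses of (c), $\tilde A_v[h]$ is a non-zero scalar multiple of $\tilde A$ for some $h\in V-\tilde v(t)$. Then (6) with $j=1$ gives $|k\dot{\tilde\varphi}|\ge\delta|k|$ a.e. on $I$. Hence $k^*=0$, and the assertion follows because $\tilde A^{-1}$ is bounded.

(d) Write $e_i=(\eta^i)'$, so that $e_0=1$. We first show that, for a residual set of delays, no relation

$$e_i(t)=\sum_{j<i}c_j(t)e_j(t),\qquad i\ge1, \tag{13}$$

with Lipschitz $c_j$ holds on a set of positive measure.

Fix positive integers $i,N$ and a compact interval $T$ with rational ends. In the open set of delays with $\eta(\max T)<\min T$, let $\mathcal F$ consist of those for which (13) holds on a compact subset of $T$ of measure at least $1/N$, with $\|c_j\|_1\le N$ in the Lipschitz norm on $T$. The set $\mathcal F$ is relatively closed. This follows from the Arzelà–Ascoli theorem and the upper semicontinuity of measure under Hausdorff convergence of compact sets.

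Smooth delays are dense. Take a smooth $\eta$ in the open set above; the intervals $T,\eta(T),\dots,\eta^{i-1}(T)$ are then disjoint. Add to $\eta$ the function $\varepsilon\omega^{-1}\theta(t)\sin\omega t$, where the cut-off $\theta$ equals one near the last interval and zero near the others. This leaves $e_0,\dots,e_{i-1}$ unchanged on $T$.

Suppose the new delay belongs to $\mathcal F$. Dividing (13) by $e_{i-1}$, we see that $\varepsilon\cos\omega t$ agrees with a $C$-Lipschitz function on a subset of $\eta^{i-1}(T)$ of measure at least $c$. The constants $C,c>0$ do not depend on $\omega$. At the non-isolated points of this subset, $\varepsilon\omega|\sin\omega t|\le C$. For large $\omega$ this is impossible on a set of measure $c$.

So $\mathcal F$ is nowhere dense. The complement of the union of these countably many sets is the required residual set.

Now let $\tilde\mu$ be non-degenerate. Then $\chi(t_1)\ne0$ by (2) and (4). There are a left neighbourhood of $t_1$ and an integer $m$ such that $\psi(t)=\chi(t)\ne0$ and $\eta^m(t)\in I$ in this neighbourhood. Iteration of $\dot\eta\,k(\eta)=(\chi+k)\tilde A$ gives

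$$e_i(t)k(\eta^it)=\sum_{j<i}e_j(t)\chi(\eta^jt)\tilde A(\eta^jt)\cdots\tilde A(\eta^{i-1}t),\qquad 1\le i\le m. \tag{14}$$

For each such $t$, take the least $i\ge1$ such that $i=m$ or $\psi(\eta^it)=0$. By (b), the index $i$ and the values $\tilde v(\eta^jt)$, $j<i$, are constant on some set $S$ of positive measure.

On $S$, all the coefficients of $e_0,\dots,e_i$ in (14) agree a.e. with functions of bounded variation. For $k(\eta^it)$ this follows from (12) if $i=m$, and from $k(\eta^it)=-\chi(\eta^it)$ otherwise. The coefficient of $e_0$ is non-zero.

Pass to a subset of positive measure on which one fixed component of that coefficient is non-zero. Shrink it further so that, in this component of (14), the last non-zero coefficient has a fixed index, necessarily positive. Divide by that coefficient. The quotients are differentiable a.e. on the subset, hence Lipschitz on a compact subset of positive measure. After Lipschitz extension we have a relation (13), so $\eta$ lies outside the residual set. ∎

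**PROOF OF THEOREM 3.** Clearly (iii) implies (i). In Theorem 1, the equality $\lambda_0=0$ would give $\chi=0$ and then $\lambda=0$. So we may take $\lambda_0=-1$, and (i) implies (ii).

Assume (ii). The proof of Theorem 2(b) used only (5), so $\tilde v$ takes finitely many values a.e. Put

$$D(s,\mathbf u)=H(s,\tilde\mu)-H(s,\dot{\tilde\varphi}(s),\tilde{\mathbf v}(s),\mathbf u)\ge0.$$

Let $G_j(s,\mathbf u)$ be the gradient of $H$ in $v_j$ at $(s,\dot{\tilde\varphi}(s),\tilde{\mathbf v}(s),\mathbf u)$. For bounded $\xi$, the $\mathbf v$-gradient of $H$ is bounded and uniformly continuous in $(\xi,\mathbf v)$, uniformly in $(s,\mathbf u)$.

In (5), change only the $j$-th entry of $\tilde{\mathbf v}(s)$, to $\tilde v(s_j)+\rho h\in V$ with $|h|=1$. By (3) and the hypotheses, there is a constant $c_1>0$ such that

$$G_j(s,\mathbf u)h\le-4c_1+D(s,\mathbf u)/\rho+o(1)$$

uniformly as $\rho\to0$.

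For each value $v^*$ of $\tilde v$, choose a finite net in the set of directions $(v-v^*)/|v-v^*|$, $v\in V\setminus\{v^*\}$. Take it so fine that passing to the nearest net direction changes $G_jh$ by at most $c_1$. Then fix $\rho<\delta$ so small that $v^*+\rho h\in V$ for all net directions and the term $o(1)$ is at most $c_1$. With $\varepsilon=c_1\rho$ we obtain

$$G_j(s,\mathbf u)(v-\tilde v(s_j))\le-c_1|v-\tilde v(s_j)|\quad\text{for all }v\in V,\text{ whenever }D(s,\mathbf u)\le\varepsilon.$$

Consequently, for $(\xi,\mathbf v)$ within a small fixed distance of $(\dot{\tilde\varphi}(s),\tilde{\mathbf v}(s))$,

$$H(s,\xi,\mathbf v,\mathbf u)-H(s,\xi,\tilde{\mathbf v}(s),\mathbf u)\le-\frac{c_1}2\sum_j|v_j-\tilde v(s_j)|\quad\text{if }D(s,\mathbf u)\le\varepsilon,$$

$$H(s,\xi,\mathbf v,\mathbf u)-H(s,\xi,\tilde{\mathbf v}(s),\tilde{\mathbf u}(s))\le-\varepsilon/2\quad\text{if }D(s,\mathbf u)>\varepsilon.$$

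Given an admissible $\mu$ near $\tilde\mu$, form $\mu'$ as follows. Replace $v$ by $\tilde v$ everywhere, and replace $u$ by $\tilde u$ on the orbits with $D(s,\mathbf u(s))>\varepsilon$. The two inequalities give

$$\int_I[H(s,\mu)-H(s,\mu')]\,ds\le-2c\,d(\mu,\mu')$$

with a constant $c>0$. By the Lemma, in a sufficiently small neighbourhood,

$$q^0(\mu)-q^0(\mu')\ge c\,d(\mu,\mu')\ge c\int_J|v-\tilde v|.$$

Since $q^0(\mu')\ge q^0(\tilde\mu)$ by (ii), we obtain (iii). ∎

**PROOF OF THEOREM 4.** *Step 1: a dense family of increments.* Let $\xi:I\to R^n$ and $h:J\to R^p$ be $C^1$ functions with compact supports in $I$ and in $(t_0,t_1)\setminus\{\sigma^j(t_0):j\ge1\}$, respectively. Let $B_v(h,\xi)$ be the function on $J$ that vanishes at $t_0$ and has derivative

$$\frac12\sum_{i\le j}\partial_{v_i}P_j(s,\mathbf v(s))[h(s_i)]\,\xi(s)$$

at $s_j$. We claim that the functions $B_{\tilde v}(h,\xi)$ span a dense subspace of $C_0=\{\Phi\in C(J,R^n):\Phi(t_0)=0\}$.

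A continuous functional on $C_0$ acts on absolutely continuous functions as $\int_J\chi\dot\Phi$, with $\chi$ of bounded variation. Define $\psi$ from this $\chi$ by the second equation of (2). By (3), the value of the functional on $B_{\tilde v}(h,\xi)$ is

$$\frac12\int_I\sum_i\dot s_i\psi(s_i)\tilde A_v(s_i)[h(s_i)]\tilde P_{i-1}(s)\xi(s)\,ds.$$

Suppose that all these values vanish. Since the $\tilde P_i$ are invertible and $r\ge1$, we get $\psi=0$ a.e. Then $\chi=0$ a.e., and the Hahn–Banach theorem proves the claim.

*Step 2: realizing the increments.* Given $\varphi,v$ with values in compact subsets of $\operatorname{int}M$ and $\operatorname{int}V$, put

$$\varphi^+(s)=\varphi(s)+(a\omega)^{-1}\xi(s)\sin\omega s,\qquad v^+(s_j)=v(s_j)+a\,h(s_j)\cos\omega s.$$

Let $a\to0$ and $a\omega\to\infty$. Then $\varphi^+\to\varphi$ and $v^+\to v$ uniformly. The derivative of $\Phi(\varphi^+,v^+)-\Phi(\varphi,v)$ at $s_j$ equals

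$$a^{-1}P_j(s,\mathbf v(s))\xi(s)\cos\omega s+2\cos^2(\omega s)\,\dot B_v(h,\xi)(s_j)+o(1)$$

uniformly. By the Riemann–Lebesgue lemma, the primitive of the first term tends to zero uniformly if $\omega$ grows fast enough relative to $1/a$. Under the hypotheses of (b), and for Lipschitz $v$, integration by parts bounds this primitive by $C/(a\omega)$, so no further restriction on $\omega$ is needed. In either case

$$\Phi(\varphi^+,v^+)-\Phi(\varphi,v)\to B_v(h,\xi)\quad\text{uniformly.}$$

Moreover, $v^+$ is Lipschitz if $v$ is, and $B_v(h,\xi)\to B_{\tilde v}(h,\xi)$ as $\sup|v-\tilde v|\to0$.

Take finitely many pairs $(h_i,\xi_i)$ and let $c=(c_i)$ range over a cube $|c_i|\le R$. Starting from $(\tilde\varphi,\tilde v)$, apply the construction successively to the pairs $(h_i,c_i\xi_i)$. Choose $a_i,\omega_i$ after the preceding parameters and independently of $c$. We obtain a control $v$ and functions $\varphi_c$, affine in $c$, that are arbitrarily close to $\tilde v,\tilde\varphi$ in the uniform norm. Uniformly in $c$, the function $\Phi(\varphi_c,v)$ is arbitrarily close to

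$$\Phi(\tilde\varphi,\tilde v)+\sum c_iB_{\tilde v}(h_i,\xi_i). \tag{15}$$

*Step 3: Hölder norms.* Under the hypotheses of (b), let $0<\alpha<1$ and $\beta=1-\alpha$, and take $a=\omega^{-\beta}$. For large $\omega$, the increments of $\varphi$ and $v$ at the $i$-th stage have $\alpha$- and $\beta$-seminorms at most $CR\sup|\xi_i|$ and $C\sup|h_i|$. The constant $C$ depends only on $\eta$ and $J$.

These seminorms do not accumulate. Indeed, if $Z$ is Lipschitz, $Z_\omega\to0$ uniformly and $[Z_\omega]_\alpha\le b$, then

$$\limsup_{\omega\to\infty}\,[Z+Z_\omega]_\alpha\le\max\{[Z]_\alpha,b\}.$$

To see this, note that $Z$ contributes $O(\rho^{1-\alpha})$ at distances below $\rho$, while $Z_\omega$ contributes $o(1)$ at distances above $\rho$. The same holds for $\beta$. Thus the final perturbations can be given norms at most $2C\max_i(R\sup|\xi_i|+\sup|h_i|)$.

Replace each pair by $N^2$ copies of $(h_i/N,\xi_i/N)$. This leaves (15) unchanged and divides the bound by $N$. So the perturbations can be made arbitrarily small in $\|\cdot\|_\alpha$ and $\|\cdot\|_\beta$. Every pair with $\alpha+\beta\le1$ and $\alpha,\beta<1$ is dominated by a pair of the kind just treated, so the same conclusion holds for it.

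*Step 4: following the curve.* Choose $0<\rho<\varepsilon/2$ so that the closed $2\rho$-neighbourhood of $y(J)\cup\tilde\varphi(J_1)$ lies in $O$, and let the cut-off equal one there. For $|z|\le\rho$ put

$$y_z(t)=y(t)+\frac{t-t_0}{t_1-t_0}\,z\quad\text{on }J,\qquad y_z=\tilde\varphi\quad\text{for }t<t_0.$$

The function $\Phi_z=y_z-\tilde x_0-F(y_z,\tilde u,\tilde v)\in C_0$ depends continuously on $z$. By Step 1 and a partition of unity, it is approximated, uniformly in $z$, by expressions (15) with continuous coefficients $c(z)$.

By Steps 2 and 3 and estimate (8), we can arrange that the solution $x_z$ for $(\tilde x_0,\varphi_{c(z)},\tilde u,v)$ satisfies $\sup|x_z-y_z|\le\rho$, with perturbations smaller than $\varepsilon$ in the required norms. The continuous map $z\mapsto y_z(t_1)-x_z(t_1)$ then sends the ball $|z|\le\rho$ into itself. At a fixed point, $x_z(t_1)=y(t_1)$. This proves flexibility in (a) and (b). The statement about the infimum follows by joining two points of $O$ by a curve.

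*Step 5: the remaining pairs.* At each $t$, the difference $\Phi(\varphi,v)-\Phi(\tilde\varphi,v)$ is a sum of boundedly many integrals

$$\int\dot s_jP_j(s,\mathbf v(s))\,d(\varphi-\tilde\varphi)(s)$$

over intervals. Under the hypotheses of (b), the integrands are bounded in $\|\cdot\|_\beta$ when $\|v-\tilde v\|_\beta\le1$.

Young's inequality [10] states that $|\int Y\,dZ|\le C\|Y\|_\beta\|Z\|_\alpha$ on subintervals of a bounded interval if $\alpha+\beta>1$. The same bound is immediate for $(\alpha,\beta)=(1,0)$, and follows by integration by parts for $(0,1)$. In all these cases $\Phi(\varphi,v)\to\Phi(\tilde\varphi,\tilde v)$ as the perturbations tend to zero.

Take two different curves $y$ and a cut-off that equals one near both and near $\tilde\varphi(J_1)$. By (8), the solutions have a single limit, so they cannot approximate both curves. ∎

**EXAMPLE 1.** Let $\dot x(t)=v(t)\dot x(t-\pi)$ on $[0,\pi]$, with $x(0)=0$, $V=[1,2]$, $M=[-1,1]$ and $q^0=-x(\pi)$. Take $\tilde\varphi(t)=\cos t$ and $\tilde v=2$. Each of these controls is globally optimal when the other is fixed, so no variation of one control alone can reject the pair. But (6) requires $\sin t\ge\delta$ a.e. on $[0,\pi]$. Hence the pair is not locally optimal.

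**EXAMPLE 2.** Identify $R^2$ with the complex plane. Let $M$ be the closed unit disc and $V=[-1,1]$. Minimize $\operatorname{Re}x(2\pi)$ subject to

$$\dot x(t)=\Big(-\frac12+iv(t)\Big)\dot x(t-\pi)+\frac12\sin t-i\cos t,\qquad t\in[0,2\pi],\quad x(0)=0.$$

Here $A$ is invertible and $r=p=1$. Let $\theta:[0,\pi)\to\{-1,1\}$ equal $-1$ on $[0,\pi/4)$ and $1$ on $(3\pi/4,\pi)$, and let it be an *arbitrary* measurable function in between. We claim that

$$\tilde\varphi(t)=e^{it},\qquad \tilde v(t)=\tilde v(t+\pi)=\theta(t)$$

define a $\delta$-optimal element with $\delta=1/6$.

We have $\chi y=-\operatorname{Re}y$ and $|\psi|\ge1$. Represent a row by the complex number $K$ for which it acts as $\xi\mapsto\operatorname{Re}(K\xi)$. With $t=s+\pi$,

$$H(s,\dot{\tilde\varphi}(s),\mathbf v)=\Big(v_1v_2+\frac12\Big)\sin t-\frac{v_1+v_2}2\cos t,\qquad K=\frac14+v_1v_2+\frac i2(v_2-v_1).$$

Thus $k=5/4$, and $\Lambda(\varphi)=\frac54\operatorname{Re}(\varphi(0)-\varphi(-\pi))$ is maximal at $\tilde\varphi$.

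Write $v_j=\theta(1-b_j)$ with $0\le b_j<\delta$. Since $\sin t-\frac\theta2\cos t>\frac13$,

$$H(s,\dot{\tilde\varphi}(s),\mathbf v)-H(s,\tilde\mu)\le\Big(-\frac13+\frac\delta2\Big)(b_1+b_2),\qquad |K-k|\le\frac32(b_1+b_2).$$

So (5) holds with $\delta=1/6$. In this problem the increment formula has no remainder:

$$q^0(\tilde\mu)-q^0(\mu)=\Lambda(\varphi-\tilde\varphi)+\int_I\big[H(s,\dot{\tilde\varphi},\mathbf v(s))-H(s,\tilde\mu)+(K(s,\mathbf v(s))-k)(\dot\varphi-\dot{\tilde\varphi})\big]ds,$$

where $K-k$ acts as a row. The right side is non-positive in the $\delta$-neighbourhood, which proves the claim.

Thus finiteness of the set of values in Theorem 2(b) cannot be improved to piecewise constancy. By Theorem 2(c), dimension two is the least in which an example with invertible $A$, $r\geq1$ and $\operatorname{ess\,inf}|\psi|>0$ exists.

In conclusion we compare these results with earlier work. Conditions (4), the maximum condition for $u$, and the linearized condition for $v$ are due to Gorgodze [1, 2]. Those papers also contain transversality conditions for the moments, which we have not varied. Related quasi-linear neutral problems are treated in [3–5], and singular controls in neutral systems in [6]. We know of no earlier condition that couples $\varphi$ with $v$ as (5) does, and of no counterpart of Theorems 2–4 for equation (1).

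Several ideas are borrowed. The mixing and separation argument follows the scheme of Gamkrelidze and Kharatishvili [7], and grouping the controls along orbits is the classical method of steps. Obtaining a condition from the product of two oscillations is in the spirit of Goh [8]. The drift created by resonant oscillations in ordinary differential equations was studied by Kurzweil and Jarník [9]. The threshold $\alpha+\beta=1$ for Stieltjes integrals, and the use of lacunary series at that threshold, go back to Young [10].

**REFERENCES**

1. N. Gorgodze. *Necessary conditions of optimality for one class neutral type problems of optimal control*. Iv. Javakhishvili Tbilisi State University.
2. N. Gorgodze. *Necessary conditions of optimality in neutral type optimal problems with non-fixed initial moment*. Mem. Differential Equations Math. Phys. 19(2000), 150–153.
3. I. Ramishvili. *The linearized maximum principle for quasi-linear neutral optimal problems with discontinuous initial condition and variable delays in controls*. Mem. Differential Equations Math. Phys. 31(2004), 145–148.
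4. T. Tadumadze and N. Gorgodze. *Variation formulas of a solution and initial data optimization problems for quasi-linear neutral functional differential equations with discontinuous initial condition*. Mem. Differential Equations Math. Phys. 63(2014), 1–77.
5. T. Tadumadze and T. Shavadze. *On the optimization problem for the quasi-linear neutral functional-differential equation with the discontinuous initial condition*. International Workshop QUALITDE-2024, Tbilisi, 2024.
6. T. K. Melikov. *Optimality of singular controls in systems with aftereffects of neutral type*. Comput. Math. Math. Phys. 41(2001), 1267–1278.
7. R. V. Gamkrelidze and G. L. Kharatishvili. *Extremal problems in linear topological spaces* (Russian). Izv. Akad. Nauk SSSR, Ser. Mat. 33(1969), 781–839.
8. B. S. Goh. *Necessary conditions for singular extremals involving multiple control variables*. SIAM J. Control 4(1966), 716–731.
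9. J. Kurzweil and J. Jarník. *Limit processes in ordinary differential equations*. Z. Angew. Math. Phys. 38(1987), 241–256.
10. L. C. Young. *An inequality of the Hölder type, connected with Stieltjes integration*. Acta Math. 67(1936), 251–282.
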